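\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\numberwithin{table}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bi}{\mathbf{i}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\Var}{Var}

\title{The Worst-Case Cost of Monotone Schemes for $M$-Period Finite-Action Stochastic Control:\\ Exponent $2M$ with Fixed Nodes, Exponent $2$ with Adaptive Nodes}
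\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the accuracy exponent of monotone (order-preserving) schemes for multi-period stochastic control in high dimension, in the worst case over finite-action models and bounded rewards given by point evaluations. Fix the number of periods $M\ge2$ and let $\eps$ be the mean absolute error. We construct a two-action model with a Gaussian-mixture kernel, in dimension $O(M\log(1/\eps))$, in which every monotone scheme whose nodes do not depend on the reward needs $c_M\eps^{-2M}$ nodes. The scheme may be randomized and nonlinear, and the rewards may be restricted to be $1$-Lipschitz. The same bound holds for the mean--conditional value-at-risk (mean--CVaR) objective, and nested Monte Carlo attains its exponent.

We then construct an exactly monotone scheme that selects its nodes adaptively. For fixed numbers of periods and actions, and with transitions simulated at unit cost, its expected cost is $\eps^{-2}$ up to logarithmic factors, in every dimension. Including the CVaR threshold search, the bound is $\eps^{-3}$ up to logarithmic factors. For discounted problems with a fixed discount factor, fixed-node monotone schemes need $\exp(\Theta(\log^2(1/\eps)))$ nodes in the worst case, whereas the adaptive scheme has polynomial cost.
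\end{abstract}

\section{Introduction}

Multi-period reward--risk problems, such as mean--CVaR optimization \cite{RU}, often involve many state variables: several accounts, inventories or risk factors. For each value of an auxiliary threshold they reduce to a Bellman recursion, which alternates integration against a transition kernel with maximization over actions.

A basic requirement on a discretization of this recursion is monotonicity: raising the reward must never lower the computed value. Monotonicity is one of the hypotheses of the Barles--Souganidis convergence theorem \cite{BS}. In finance it also means that arbitrage inequalities hold at every level of refinement \cite{FL}.

Much work has gone into securing this property for kernels specified by a characteristic function (CF) \cite{FL,ZD}. Building on \cite{DD}, Dang and Zhou \cite{DZ} fit a nonnegative Gaussian mixture to the CF and obtain a monotone integration scheme for two-dimensional mean--CVaR problems. They observe that the construction carries over to dimension $d>2$ at the price of $d$-dimensional quadrature. It is natural to ask whether a better choice of nodes, weights or training method could remove that price while keeping monotonicity.

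Known methods suggest a conflict. Deterministic algorithms have exponential cost in $d$ on Lipschitz classes \cite{CT}. Random grids and stochastic meshes \cite{Rust,BG04} are monotone, but their guarantees need strong conditions on the transition density \cite{Bray}. Sampled scenario trees are monotone and dimension-free, but use of order $\eps^{-2M}$ nodes for $M$ periods \cite{BG97,KMN,Shapiro}. Multilevel Monte Carlo \cite{Heinrich,Giles} is much cheaper. It achieves an exponent arbitrarily close to $2$ for scalar Lipschitz nested expectations of fixed depth \cite{SW} (see also \cite{SWB,SHK}), and polynomial cost for discounted finite-action problems \cite{BJKK}. However, it subtracts coarse estimates from fine ones and so loses monotonicity. The lower bounds that we know with an exponent growing in $M$ concern particular methods, such as sample average approximation \cite{Reaiche}. They leave open whether monotonicity itself is responsible.

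This paper settles the question. Our first contribution is a lower bound for \emph{all} monotone schemes whose nodes are chosen before the reward is evaluated. The class includes the scheme of \cite{DZ} in any dimension, as well as random grids, stochastic meshes, scenario trees and arbitrary nonlinear combinations of nodal values that preserve order. Theorem~\ref{thm:lower} gives a two-action model in which each of them needs $c_M\eps^{-2M}$ nodes. The kernel of this model is itself a Gaussian mixture, so kernel training plays no role in the obstruction. Nested Monte Carlo is therefore worst-case optimal within the class. The reason is that a monotone estimator of a maximum cannot have small bias unless it also has small sampling fluctuations.

Our second contribution shows that adaptivity removes the obstruction. We replace the quadrature sum by a summation tree with stochastic rounding at every vertex. The result is still a monotone function of its inputs, but it can be evaluated \emph{exactly} while most inputs are known only roughly. This reproduces the savings of multilevel Monte Carlo without taking differences of estimates (Theorem~\ref{thm:upper}). Table~\ref{tab:summary} collects the bounds.

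\begin{table}[ht]
\centering
\begin{tabular}{lcc}
\toprule
Problem & Monotone, fixed nodes & Monotone, adaptive nodes\\
\midrule
Terminal reward, $M$ periods & $\Theta(\eps^{-2M})$ & $\widetilde\Theta(\eps^{-2})$\\
Mean--CVaR, $M$ periods & $\widetilde\Theta(\eps^{-2M})$ & $\widetilde O(\eps^{-3})$\\
Discounted reward & $\exp(\Theta(\log^2(1/\eps)))$ & $\eps^{-O(1)}$\\
\bottomrule
\end{tabular}
\caption{Expected number of reward evaluations, in the worst case over dimensions, models and rewards in $[0,1]$. The horizon $M\ge2$, the number of actions $K\ge2$, the risk parameters and the discount factor are fixed. A tilde hides powers of $\log(1/\eps)$.}
\label{tab:summary}
\end{table}

Several tools are borrowed. The lower bound uses the Margulis--Russo formula and the standard estimate for the influences of a monotone Boolean function \cite{OD}. The scheme uses median amplification and stochastic rounding \cite{Croci}. It clips a fine estimate to a window around a coarse one, as filtered schemes do \cite{FO}. Refining bounds only until an output is determined is familiar from exact simulation \cite{Devroye}, and selective inner sampling from nested risk estimation \cite{BDM,GH}. The rounded tree was suggested by hierarchical quantile sketches \cite{KLL} and by the stability of near-critical percolation \cite{GPS}.

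The lower bounds concern families of rewards. They do not rule out a fast method tailored to one explicit reward, such as the two-asset example of \cite{DZ}.

\section{Modelling}\label{sec:model}

We use a $d$-dimensional version of the discrete-intervention setting of \cite{DZ}, with a general intervention map. Logarithms are natural, and $C$ denotes an absolute constant that may change between occurrences.

\paragraph{State and interventions.}
Decisions are taken at times $m=0,\ldots,M-1$. From a given $X_0=x_0\in\R^d$, the state evolves by
\begin{equation}\label{eq:dyn}
X_{m+1}=\psi_m(X_m,u_m)+(\Delta X)_m,\qquad u_m\in\mathcal Z .
\end{equation}
A policy $\mathcal U$ is a sequence of Borel feedback maps $u_m=u_m(X_m)$.

\begin{assumption}[Model and cost]\label{ass:model}
\leavevmode
\begin{enumerate}
\item[(A1)] The action set $\mathcal Z$ has $K<\infty$ elements, the maps $\psi_m$ are Borel, and the increments $(\Delta X)_m$ are independent.
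\item[(A2)] Rewards are Borel functions with values in $[0,1]$ and are accessed by point evaluation.
\item[(A3)] A reward evaluation, a simulated transition, a uniform random number and an elementary operation on real numbers each cost one unit.
\end{enumerate}
\end{assumption}

Our lower bounds count only reward evaluations. Our upper bounds count all operations in (A3), unless stated otherwise.

\begin{remark}[Fourier-trained kernels]
A Gaussian mixture with nonnegative weights, such as the kernel of \cite{DZ}, can be sampled exactly. If it is within total variation distance $\delta$ of the true increment law, then using it changes the expected terminal reward of each policy by at most $M\delta$, by coupling.
\end{remark}

\section{Mean--CVaR optimization and monotone schemes}

\subsection{Formulation}

For a terminal reward $\Phi$, let $V(\Phi)=\sup_{\mathcal U}\E_{\mathcal U}[\Phi(X_M)]$. Then $V(\Phi)=V_0(x_0)$, where
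\begin{equation}\label{eq:bellman}
V_M=\Phi,\qquad V_m(x)=\max_{u\in\mathcal Z}\E\big[V_{m+1}(\psi_m(x,u)+(\Delta X)_m)\big].
\end{equation}
Fix $\alpha\in(0,1)$ and $\gamma>0$, and set $\kappa=1+\gamma/\alpha$. For an outcome function $W:\R^d\to[0,1]$, the pre-commitment mean--CVaR value is
\begin{equation}\label{eq:cvar}
\mathcal V(W)=\sup_{\mathcal U}\,\sup_{w\ge0}\,
\E_{\mathcal U}\Big[W(X_M)+\gamma\Big(w+\tfrac1\alpha\min(W(X_M)-w,0)\Big)\Big].
\end{equation}
The integrand is $\kappa$-Lipschitz in each of $W(X_M)$ and $w$, and it decreases in $w$ for $w\ge1$. Exchanging the suprema gives
\begin{equation}\label{eq:lift}
\mathcal V(W)=\max_{0\le w\le1}\Big\{\kappa V(\Phi^w)-\gamma\big(\tfrac1\alpha-1\big)w\Big\},
\qquad \Phi^w=\frac{W+\frac\gamma\alpha\min(W,w)}{\kappa}\in[0,1].
\end{equation}

\subsection{Schemes and problem statement}

\begin{definition}[Schemes]\label{def:scheme}
A \emph{scheme} for a given model draws a seed $\omega$, whose law does not depend on $\Phi$. It then evaluates $\Phi$ at finitely many points, called \emph{nodes}, and returns a number $\mathcal S_\omega(\Phi)$, measurably in $\omega$. The scheme is
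\begin{itemize}
\item \emph{$\eps$-accurate} on a class of rewards if $\E|\mathcal S_\omega(\Phi)-V(\Phi)|\le\eps$ for every $\Phi$ in the class;
\item \emph{monotone} if $\Phi\le\Phi'$ implies $\mathcal S_\omega(\Phi)\le\mathcal S_\omega(\Phi')$ for every $\omega$;
\item \emph{$\eps$-monotone} if $\Phi\le\Phi'$ implies $\mathcal S_\omega(\Phi)\le\mathcal S_\omega(\Phi')+\eps$ for every $\omega$ (cf.\ \cite{FL});
\item a \emph{fixed-node} scheme if its set of nodes is determined by $\omega$.
\end{itemize}
Schemes for $\mathcal V(W)$ are defined in the same way, with $W$ in the role of the reward.
\end{definition}

A fixed-node scheme may use the model and the tolerance in any way when it places its nodes. An \emph{adaptive} scheme may also use the reward values it has already seen. We ask how much an $\eps$-accurate monotone scheme of each kind must cost.

\paragraph{Median amplification.}
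The median is nondecreasing in each argument. Suppose that $r$ is odd and that $r$ independent estimates each miss a given interval with probability at most $1/4$. By Hoeffding's inequality,
\begin{equation}\label{eq:median}
\Pp(\text{their median misses the interval})\le e^{-r/8}.
\end{equation}

\begin{lemma}[Threshold search]\label{lem:outer}
Let $\eps\in(0,1)$. From a monotone scheme for $V$ that is $\eps/(12\kappa)$-accurate on all rewards, one obtains a monotone $\eps$-accurate scheme for $\mathcal V$. It uses $O(\log(2\kappa/\eps))$ independent seeds and makes $O(\kappa/\eps)$ runs with each seed.
\end{lemma}

\begin{proof}
Clip the given scheme to $[0,1]$. Take a grid of $n=O(\kappa/\eps)$ thresholds with spacing at most $\eps/(3\kappa)$. For each of them, replace $V(\Phi^w)$ in \eqref{eq:lift} by the median over the seeds, and maximize over the grid. Every step is nondecreasing in $W$. By Markov's inequality and \eqref{eq:median}, $O(\log(2\kappa/\eps))$ seeds make all $n$ medians accurate to $\eps/(3\kappa)$, except with probability $\eps/(3\kappa)$. The grid, the medians and the exceptional event each contribute at most $\eps/3$ to the mean error.
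\end{proof}

The benchmark is the following known estimate \cite{BG97,KMN}.

\begin{proposition}[Nested Monte Carlo]\label{prop:nested}
Under Assumption~\ref{ass:model}, there is a fixed-node monotone $\eps$-accurate scheme for $V$ with at most $(K\lceil KM^2\eps^{-2}\rceil)^M$ nodes. For fixed $M,K,\kappa$, there is one for $\mathcal V$ with $O(\eps^{-2M}\log(2/\eps))$ nodes.
\end{proposition}

\begin{proof}
Replace each expectation in \eqref{eq:bellman} by an average of $n$ independent recursive estimates. Let $e_m$ be the largest mean absolute error at time $m$. Each of the $K$ averages has bias at most $e_{m+1}$ and variance at most $1/(4n)$. Hence $e_m\le e_{m+1}+\sqrt{K/(4n)}$, and $n=\lceil KM^2\eps^{-2}\rceil$ suffices. For $\mathcal V$, apply Lemma~\ref{lem:outer} and note that runs with the same seed share their nodes.
\end{proof}

\section{Lower bound for fixed-node schemes}\label{sec:lower}

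We first treat a finite decision tree and then embed it in a model of the form \eqref{eq:dyn}.

\subsection{Trees and test pairs}\label{sec:trees}

Fix an integer $B\ge1$ and a function $\sigma:[0,1]\to[0,1]$ with
\[
\tfrac12(s'-s)\le\sigma(s')-\sigma(s)\le s'-s\qquad(s\le s').
\]
Only the identity is needed before Section~\ref{sec:ext}. Define sets of binary arrays by $\T_1=\{0,1\}^B$ and $\T_{m+1}=(\T_m\times\T_m)^B$, ordered entrywise. Their values are
\[
v_1(a)=\frac1B\sum_{i=1}^B\sigma(a_i),\qquad
v_{m+1}\big((a_i,b_i)_{i\le B}\big)=\frac1B\sum_{i=1}^B\sigma\big(\max\{v_m(a_i),v_m(b_i)\}\big).
\]
Thus nature draws a label $i$ and the controller then chooses between two subtrees. Every entry of an array in $\T_1$ is called \emph{principal}. The principal entries of $(a_i,b_i)_{i\le B}$ are those of $a_1,\ldots,a_B$.

We shall construct two random pairs of arrays in $\T_m$. The pair $L_m\le H_m$ has well-separated values, and the pair $(A_m,A_m')$ has almost equal values. The \emph{signal} and \emph{noise} of a function $f:\T_m\to\R$ are
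\[
S_m(f)=\E\big[f(H_m)-f(L_m)\big],\qquad N_m(f)=\E\big[(f(A_m')-f(A_m))_+\big].
\]

\paragraph{First level.}
Let $\varrho(dt)=dt/(\pi\sqrt{t(1-t)})$ be the arcsine law on $[0,1]$. Put $L_1=\zero$ and $H_1=\one$. Draw $t\sim\varrho$. Given $t$, let all entries of $A_1$ and $A_1'$ be independent Bernoulli$(t)$ variables.

\paragraph{From level $m$ to level $m+1$.}
Independently for each $i\le B$, take fresh copies $(L,H)$ and $(A,A')$ of the level-$m$ pairs, and choose $P_i^0\le P_i^1$ in $\T_m\times\T_m$ as follows:
\[
\begin{array}{cccc}
\text{probability}&\text{type of }i&P_i^0&P_i^1\\ \hline
1/2&\text{active}&(L,\zero)&(H,\zero)\\
1/4&\text{neutral}&(\zero,A)&(A',A)\\
1/4&\text{neutral}&(A,\zero)&(A,A)
\end{array}
\]
Let $U_i$ be independent and uniform on $(0,1)$. For $t,\tau\in[0,1]$, set $z_i=1_{\{U_i\le t\}}$ if $i$ is active and $z_i=1_{\{U_i\le\tau\}}$ if $i$ is neutral. Put $\Xi(t,\tau)=(P_i^{z_i})_{i\le B}\in\T_{m+1}$. Define
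\[
(L_{m+1},H_{m+1})=(\Xi(0,\tau),\Xi(1,\tau)),\qquad \tau\text{ uniform}.
\]
With probability $1/2$ each, let $(A_{m+1},A_{m+1}')$ be
\begin{enumerate}
\item[(I)] $(\Xi(t,0),\Xi(t,1))$, with $t$ uniform;
\item[(II)] $(\Xi(t,\tau),\Xi'(t,\tau))$, with $t\sim\varrho$ and $\tau$ uniform and independent, where $\Xi'$ is obtained by redrawing $U_i$ for the active indices only.
\end{enumerate}
We write $N_{m+1}=\frac12(N^{\rm I}+N^{\rm II})$ accordingly.

\begin{lemma}[Signal and noise of the exact value]\label{lem:exact}
For every $m\ge1$, $S_m(v_m)\ge2\cdot4^{-m}$ and $N_m(v_m)\le B^{-1/2}$.
\end{lemma}

\begin{proof}
The function $v_m$ is nondecreasing, so it is smallest at $\zero$. Switching an active index from $P_i^0$ to $P_i^1$ raises its summand by at least $\frac12(v_m(H)-v_m(L))$. Therefore $S_{m+1}(v_{m+1})\ge\frac14S_m(v_m)$. Also $S_1(v_1)\ge\frac12$.

Switching a neutral index raises its summand by at most $(v_m(A')-v_m(A))_+$ in the second row of the table, and leaves it unchanged in the third. Hence $N^{\rm I}(v_{m+1})\le\frac14N_m(v_m)$. At level $1$ and in case (II), condition on everything except the bits that are drawn twice. The difference of the two values is then $B^{-1}$ times a sum of at most $B$ independent centered terms in $[-1,1]$. Its mean absolute value is at most $B^{-1/2}$.
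\end{proof}

\subsection{A signal--noise inequality}

The first ingredient says that a small set of coordinates cannot carry most of the signal without creating noise.

\begin{lemma}[Influence of a set of coordinates]\label{lem:influence}
Let $f:\{0,1\}^n\to\R$ be nondecreasing and let $\mathcal G\subseteq\{1,\ldots,n\}$. Under $\E_t$, let all entries of $z,z'$ be independent Bernoulli$(t)$ variables. Let $D_i(t)=\E_t[f(z^{i\to1})-f(z^{i\to0})]$, where $z^{i\to b}$ is $z$ with entry $i$ set to $b$. Then
\[
\sum_{i\in\mathcal G}\int_0^1D_i(t)\,dt\le\frac{f(\one)-f(\zero)}2
+8\sqrt{|\mathcal G|}\int_0^1\E_t\big[(f(z')-f(z))_+\big]\,\varrho(dt).
\]
\end{lemma}

Appendix~\ref{app:influence} contains the proof. The next proposition is the core of the lower bound.

\begin{proposition}[Signal--noise inequality]\label{prop:snr}
If $f:\T_m\to\R$ is nondecreasing and depends on at most $q$ principal entries, where $q\ge0$ is real, then
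\[
S_m(f)\le k_m\,q^{1/(2m)}\,N_m(f),\qquad k_m=2\cdot8^m .
\]
\end{proposition}

\begin{proof}
The arrays $L_m$ and $H_m$ differ only in principal entries, so we may assume $q>0$.

For $m=1$, let $\mathcal G$ be the set of entries on which $f$ depends. Since $\frac d{dt}\E_tf=\sum_iD_i(t)$, the left side in Lemma~\ref{lem:influence} equals $S_1(f)$. This gives $S_1(f)\le16\sqrt q\,N_1(f)$.

Assume the claim for $m$, and let $f$ be defined on $\T_{m+1}$. Let $f_i(a,b)$ be the value of $f$ at the array obtained from $\Xi(t,\tau)$ by replacing its $i$th pair with $(a,b)$. This is a random nondecreasing function of $(a,b)$. Set
\[
\bar S_i=\int_0^1\!\!\int_0^1\E\,S_m\big(f_i(\cdot,\zero)\big)\,dt\,d\tau,\qquad
\bar N_i=\int_0^1\!\!\int_0^1\E\,N_m\big(f_i(\cdot,\zero)\big)\,dt\,d\tau .
\]
The $B$ pairs of $\Xi(t,\tau)$ are independent, and their common law is affine in $(t,\tau)$. The product rule applied to $F(t,\tau)=\E f(\Xi(t,\tau))$ gives
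\begin{align*}
\partial_tF&=\frac12\sum_i\E\big[f_i(H,\zero)-f_i(L,\zero)\big],\\
\partial_\tau F&=\frac14\sum_i\E\big[f_i(A',A)-f_i(\zero,A)+f_i(A,A)-f_i(A,\zero)\big],
\end{align*}
where the level-$m$ pairs are independent of $f_i$. Integrating the first identity yields
\begin{equation}\label{eq:signal}
S_{m+1}(f)=\tfrac12\textstyle\sum_i\bar S_i .
\end{equation}

\emph{Neutral switches control the noise inside the subtrees.}
The bracket in $\partial_\tau F$ is a sum of two nonnegative differences. Moreover $f_i(A,A)\ge f_i(\zero,A)$ and $f_i(A',A)\ge f_i(A',\zero)$. Hence
\[
f_i(A',A)-f_i(\zero,A)+f_i(A,A)-f_i(A,\zero)\ge\big(f_i(A',\zero)-f_i(A,\zero)\big)_+ .
\]
As $\Xi(t,0)\le\Xi(t,1)$, the integral of $\partial_\tau F$ over the unit square is $N^{\rm I}(f)$. Therefore
\begin{equation}\label{eq:noise}
\textstyle\sum_i\bar N_i\le4N^{\rm I}(f).
\end{equation}

\emph{Subtrees with many relevant entries.}
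Let $q_i$ be the number of principal entries in the $i$th pair on which $f$ depends. Put $\mathcal G=\{i:q_i>q^{m/(m+1)}\}$ and $\nu=q^{1/(2m+2)}$, so that $|\mathcal G|\le\nu^2$. Take $\tau$ uniform, and condition on $\tau$, the types, all $P_i^0,P_i^1$ and the neutral bits. Then $f(\Xi)$ is a nondecreasing function of the active bits. Apply Lemma~\ref{lem:influence} to the active indices in $\mathcal G$ and take expectations. Each index is active with probability $1/2$, independently of the other pairs, so
\begin{equation}\label{eq:heavy}
\tfrac12\textstyle\sum_{i\in\mathcal G}\bar S_i\le\tfrac12S_{m+1}(f)+8\nu N^{\rm II}(f).
\end{equation}

\emph{The remaining subtrees.}
For $i\notin\mathcal G$, each realization of $f_i(\cdot,\zero)$ depends on at most $q^{m/(m+1)}$ principal entries. The induction hypothesis gives $\bar S_i\le k_m\nu\bar N_i$. Together with \eqref{eq:signal}--\eqref{eq:heavy}, this shows that
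\[
S_{m+1}(f)\le\tfrac12S_{m+1}(f)+8\nu N^{\rm II}(f)+2k_m\nu N^{\rm I}(f).
\]
Since $k_m\ge4$, we conclude that $S_{m+1}(f)\le4k_m\nu\,(N^{\rm I}(f)+N^{\rm II}(f))=8k_m\nu N_{m+1}(f)$.
\end{proof}

\begin{lemma}[Lower bound on trees]\label{lem:tree}
Let $M\ge2$, $0<\eps\le2^{-8M}$ and $B\ge\eps^{-2}/2$. Let $f_\omega:\T_M\to\R$ be a random function such that $f_\omega(a)\le f_\omega(a')+\eps$ whenever $a\le a'$, and $\E|f_\omega(a)-v_M(a)|\le2\eps$ for every $a$. Then the expected number $Q$ of principal entries on which $f_\omega$ depends is at least $(2^{8M}\eps)^{-2M}$.
\end{lemma}

\begin{proof}
Replace $f_\omega(a)$ by $\max_{a'\le a}f_\omega(a')$, clipped to $[0,1]$. The new function is nondecreasing, depends on no additional entries, and has mean error at most $3\eps$. Take the test pairs independent of $\omega$. By Lemma~\ref{lem:exact},
\[
\E S_M(f_\omega)\ge2\cdot4^{-M}-6\eps\ge\tfrac32\,4^{-M},\qquad
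\E N_M(f_\omega)\le B^{-1/2}+6\eps\le9\eps .
\]
Let $q=2\cdot4^MQ$. By Markov's inequality, $f_\omega$ depends on more than $q$ principal entries with probability at most $\frac124^{-M}$. On that event we use $S_M(f_\omega)\le1$, and otherwise Proposition~\ref{prop:snr}. Since $q^{1/(2M)}\le3Q^{1/(2M)}$, we get
\[
4^{-M}\le2\cdot8^M\cdot3Q^{1/(2M)}\cdot9\eps .
\]
The claim follows because $54\cdot32^M\le2^{8M}$ for $M\ge2$.
\end{proof}

\subsection{A Gaussian-mixture model}\label{sec:embed}

Let $M\ge2$ and $0<\eps\le2^{-8M}$. Take $\sigma$ to be the identity, and set
\[
k=\lceil32\log(1/\eps)\rceil,\qquad B=\lfloor e^{k/16}\rfloor\ge\eps^{-2}/2,\qquad d=Mk.
\]
Choose $c_1,\ldots,c_B\in\{-1,1\}^k$ with $|c_i\cdot c_j|\le k/2$ for $i\ne j$. Such vectors exist, because independent random signs violate the condition with probability at most $\binom B2\cdot2e^{-k/8}<1$.

Write $x=(x^{(1)},\ldots,x^{(M)})$ with blocks in $\R^k$. The model has $x_0=0$, actions $\mathcal Z=\{1,-1\}$, and at every time the intervention
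\begin{equation}\label{eq:shift}
\psi(x,u)=\big(x^{(M)},\,u\,x^{(1)},\,x^{(2)},\ldots,x^{(M-1)}\big).
\end{equation}
This is a linear isometry for each $u$. Each increment has the law of $(c_I,0,\ldots,0)+Z/(8\sqrt M)$, where $I$ is uniform on $\{1,\ldots,B\}$ and $Z$ is an independent standard Gaussian vector in $\R^d$. Its CF is
\begin{equation}\label{eq:cf}
G(\xi)=e^{-|\xi|^2/(128M)}\,\frac1B\sum_{j=1}^Be^{\mathrm i\,\xi^{(1)}\cdot c_j}.
\end{equation}
Finally, let $\varphi(p)=p+\gamma\,(1-(1-p)/\alpha)_+$. This is the mean--CVaR objective of a Bernoulli$(p)$ outcome. Its slopes are $1$ and $\kappa$.

\begin{lemma}[Embedding]\label{lem:embed}
In this model there are $1$-Lipschitz functions $\Phi_a:\R^d\to[0,1]$, $a\in\T_M$, with the following properties. For each $x$, the number $\Phi_a(x)$ is nondecreasing in $a$ and depends on at most one entry of $a$. Moreover,
\[
|V(\Phi_a)-v_M(a)|\le2\eps^2,\qquad|\mathcal V(\Phi_a)-\varphi(v_M(a))|\le2\kappa\eps^2 .
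\]
\end{lemma}

The proof is deferred to Appendix~\ref{app:embed}. We can now state the first main result.

\begin{theorem}[Fixed-node monotone schemes]\label{thm:lower}
Let $M\ge2$ and $0<\eps\le2^{-8M}$. Consider the two-action model \eqref{eq:shift}--\eqref{eq:cf} in dimension $d=M\lceil32\log(1/\eps)\rceil$. Every fixed-node $\eps$-monotone scheme for $V$ that is $\eps$-accurate on the $1$-Lipschitz rewards $\R^d\to[0,1]$ uses, in expectation, at least
\[
2^{-16M^2}\,\eps^{-2M}
\]
nodes. If also $\eps\le1/(2\kappa)$, the same holds for schemes for the mean--CVaR value $\mathcal V$.
\end{theorem}

\begin{proof}
For $V$, set $f_\omega(a)=\mathcal S_\omega(\Phi_a)$. The nodes do not depend on $a$, so the number of entries on which $f_\omega$ depends is at most the number of nodes. By Lemma~\ref{lem:embed}, $f_\omega$ satisfies the hypotheses of Lemma~\ref{lem:tree}. For $\mathcal V$, clip $\mathcal S_\omega(\Phi_a)$ to $[0,1+\gamma]$ and apply $\varphi^{-1}$, which is nondecreasing and $1$-Lipschitz. The resulting function has mean error at most $\eps+2\kappa\eps^2\le2\eps$, and Lemma~\ref{lem:tree} applies again.
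\end{proof}

By Proposition~\ref{prop:nested}, the exponent $2M$ is sharp for both objectives.

\section{Numerical methods}\label{sec:method}

We now build the adaptive scheme. An \emph{$\eta$-estimator} of a quantity depending on the reward is a monotone scheme with values in $[0,1]$ that, for every reward, is within $\eta$ of that quantity with probability at least $3/4$.

The basic task is one integration step. Let $Y$ be a random state that can be simulated at unit cost, and let $v(y)\in[0,1]$ depend on the reward. Fix $0<\delta\le\eta_0<1$. Put $\eta_j=2^j\eta_0$, and let $J\ge1$ be the least index with $\eta_J\ge1$. We assume that an $\eta_j$-estimator of $v(y)$ is available for every $y$ and $j<J$, jointly measurable in $y$ and its seed. We construct an estimator of $\E v(Y)$.

\subsection{Rounded summation}

Let $h=\lceil\log_2(1/\delta)\rceil$. Take a rooted tree of height $h$ that has
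\[
n_i=4^{\,i+\lfloor\log_2(i+1)\rfloor}
\]
vertices at depth $i$, each with $n_{i+1}/n_i\in\{4,16\}$ children when $i<h$. Thus $4^i\le n_i\le4^i(i+1)^2$. Give each vertex $p$ an independent uniform variable $U_p\in[0,1)$, and let $s_i=2^{i-h}$.

Given inputs $y_\ell\in[0,1]$ at the leaves, define for a vertex $p$ of depth $i$
\begin{equation}\label{eq:round}
R_p=s_i\Big\lfloor\frac{x_p}{s_i}+U_p\Big\rfloor,\qquad
x_p=\begin{cases}y_p,&p\text{ a leaf},\\ \text{the average of }R_c\text{ over the children }c\text{ of }p,&\text{otherwise}.\end{cases}
\end{equation}
Let $R(y)$ be the value at the root. Each $R_p$ lies in $[0,1]$ and is nondecreasing in the inputs.

Suppose that the inputs are only known to lie in intervals. Evaluating \eqref{eq:round} at the lower and at the upper endpoints, with the same $U_p$, gives bounds $\underline R_p\le\overline R_p$. Call $p$ \emph{open} if $\underline R_p<\overline R_p$, and \emph{closed} otherwise. Call $p$ \emph{live} if $p$ and all its ancestors are open.

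\begin{lemma}[Rounded summation]\label{lem:round}
\leavevmode
\begin{enumerate}
\item[(i)] For fixed inputs, $\E R(y)=n_h^{-1}\sum_\ell y_\ell$ and $\Var R(y)\le4^{-h}/2$.
\item[(ii)] Fix $0\le i\le h$ and input intervals of length at most $s_i$. Each leaf is live with probability at most $Cn_i/n_h$. The expected number of live vertices is at most $Cn_i(h-i+1)$.
\end{enumerate}
\end{lemma}

See Appendix~\ref{app:round} for the proof. By (ii), once the inputs are known to precision $\eta$, only about $(\eta/\delta)^2$ of them can still affect the output. Up to logarithms, this is the number of samples that multilevel Monte Carlo would use at that precision.

\subsection{Nested enclosures}

At each leaf draw an independent copy of $Y$. For $j<J$, let $r_j$ be the least odd integer that is at least $16\log(4\eta_j/\delta)$. Let $\mu_j$ be the median of $r_j$ independent runs of the $\eta_j$-estimator of $v(Y)$. Define
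\begin{equation}\label{eq:clip}
\theta_J=\tfrac12,\qquad\theta_j=\med\big(\theta_{j+1}-3\eta_j,\ \mu_j,\ \theta_{j+1}+3\eta_j\big),\qquad j=J-1,\ldots,0.
\end{equation}
Since $|\theta_j-\theta_{j+1}|\le3\eta_j$ for every seed and every reward, the intervals
\[
I_J=[0,1],\qquad I_j=[0,1]\cap\big[\theta_j-3(\eta_j-\eta_0),\ \theta_j+3(\eta_j-\eta_0)\big]\quad(j<J)
\]
satisfy $I_J\supseteq\cdots\supseteq I_0=\{\theta_0\}$. The length of $I_{j+1}$ is at most $\min(1,12\eta_j)$.

\subsection{Numerical scheme}\label{sec:scheme}

\paragraph{Integration.}
With $\theta_{0,\ell}$ denoting the value of $\theta_0$ at leaf $\ell$, the quadrature rule is
\begin{equation}\label{eq:Q}
\mathcal Q=R\big((\theta_{0,\ell})_\ell\big).
\end{equation}
Every run appearing in this formula is assigned its own seed, indexed by its position in the formula, whether or not it is later executed.

\paragraph{Terminal condition.}
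For every $\eta$, the $\eta$-estimator of $V_M(x)$ is $\Phi(x)$.

\paragraph{Intervention.}
Let $m<M$ and $\eta\in(0,1)$. Set $\eta_0=\eta/2$ and $\delta=\eta/6$, and let $r$ be the least odd integer that is at least $8\log(4K)$. For each action $u$, form $r$ independent copies $\mathcal Q_{u,1},\ldots,\mathcal Q_{u,r}$ of \eqref{eq:Q}, with $Y=\psi_m(x,u)+(\Delta X)_m$, $v=V_{m+1}$, and the estimators already defined at time $m+1$. Return
\begin{equation}\label{eq:scheme}
\widehat V_{m,\eta}(x)=\max_{u\in\mathcal Z}\ \med(\mathcal Q_{u,1},\ldots,\mathcal Q_{u,r}).
\end{equation}

\subsection{Efficient implementation}\label{sec:lazy}

Let $\mathcal L_j$ be the set of live vertices when every leaf is given its interval $I_j$. The intervals are nested, so a closed vertex stays closed and keeps its value as $j$ decreases. Hence $\mathcal L_J\supseteq\cdots\supseteq\mathcal L_0=\emptyset$.

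Initially every vertex has bounds $0$ and $1$, and $\mathcal L_J$ is the whole tree. For $j=J-1,\ldots,0$, perform the following \emph{stage $j$}.
\begin{enumerate}
\item Compute $\mu_j$, $\theta_j$ and $I_j$ only at the leaves in $\mathcal L_{j+1}$.
\item Update $\underline R_p$ and $\overline R_p$ for $p\in\mathcal L_{j+1}$, from the leaves upwards.
\item Find $\mathcal L_j$ by descending from the root through open vertices.
\end{enumerate}
Step 1 is possible because these leaves were also treated at all earlier stages. In step 2, each child of a vertex in $\mathcal L_{j+1}$ either belongs to $\mathcal L_{j+1}$ or is closed with a stored value. By induction, the computed bounds equal those obtained by giving every leaf its interval $I_j$. The procedure therefore returns exactly \eqref{eq:Q}, for every seed and every reward.

\section{Convergence analysis}\label{sec:conv}

\subsection{Monotonicity and stability}

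\begin{lemma}[Monotonicity and stability]\label{lem:mono}
For every seed, $\mathcal Q$ lies in $[0,1]$ and is nondecreasing in the reward.
\end{lemma}

\begin{proof}
The states at the leaves do not depend on the reward. Each $\mu_j$ is a median of monotone estimators. The right side of \eqref{eq:clip} is nondecreasing in both $\theta_{j+1}$ and $\mu_j$, and it lies between them. Thus every $\theta_{0,\ell}$ lies in $[0,1]$ and is nondecreasing in the reward. The map $R$ preserves both properties, and the implementation in Section~\ref{sec:lazy} does not alter the output.
\end{proof}

\subsection{Consistency}

\begin{lemma}[One-step error]\label{lem:error}
$\mathcal Q$ is an $(\eta_0+3\delta)$-estimator of $\E v(Y)$.
\end{lemma}

\begin{proof}
Fix a leaf, condition on its state, and write $v=v(Y)$. Say that index $j$ fails if $|\mu_j-v|>\eta_j$. By \eqref{eq:median}, this has probability at most $(\delta/(4\eta_j))^2$.

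We have $|\theta_J-v|\le\eta_J$. If $|\theta_{j+1}-v|\le2\eta_j$ and $j$ does not fail, then $\theta_j=\mu_j$. So $|\theta_0-v|\le\eta_0$ when no index fails. If $j$ is the largest failing index, then
\[
|\theta_0-v|\le|\theta_0-\theta_{j+1}|+|\theta_{j+1}-v|\le3\eta_{j+1}+\eta_{j+1}=8\eta_j .
\]
It follows that
\[
\E|\theta_0-v(Y)|\le\eta_0+\sum_{j<J}\frac{\delta^2}{2\eta_j}\le\eta_0+\delta .
\]
By Lemma~\ref{lem:round}(i), $|\E\mathcal Q-\E v(Y)|\le\eta_0+\delta$. The leaf values are independent and lie in $[0,1]$, so $\Var\mathcal Q\le4^{-h}/2+1/(4n_h)\le\delta^2$. Chebyshev's inequality and Lemma~\ref{lem:mono} complete the proof.
\end{proof}

\subsection{Cost}

\begin{lemma}[One-step cost]\label{lem:cost}
Suppose that, for every state and reward, the $\eta_j$-estimator has expected cost at most $T_j$, where $T_j\ge1/\eta_j$. Then, for every reward, the expected cost of computing $\mathcal Q$ is at most
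\[
C\sum_{j<J}\Big(\frac{\eta_j}{\delta}\Big)^2\log^3\Big(\frac{4\eta_j}{\delta}\Big)\,T_j .
\]
\end{lemma}

\begin{proof}
Fix the reward. Condition on the states at all leaves and on the seeds of all runs, executed or not. All intervals $I_j$, and the cost that each run would incur, are now fixed. The variables $U_p$ of the tree remain independent and uniform.

For stage $j$, let $i$ be the least depth with $s_i\ge\min(1,12\eta_j)$. Since $s_0\le\delta\le\eta_j<1$, we have $i\ge1$ and $s_i<24\eta_j$. Hence $2^i=2^hs_i\le48\eta_j/\delta$, and
\[
n_i\le C(\eta_j/\delta)^2\log^2(4\eta_j/\delta),\qquad h-i\le\log_2(1/\eta_j).
\]
By Lemma~\ref{lem:round}(ii), each leaf belongs to $\mathcal L_{j+1}$ with conditional probability at most $Cn_i/n_h$. This bound does not depend on the conditioning. Since a median can be found in linear time, step 1 has expected cost at most $Cn_ir_jT_j$. Steps 2 and 3 cost $O(1+|\mathcal L_{j+1}|)$, whose expectation is at most $Cn_i(h-i+1)\le Cn_iT_j$. For $j=J-1$ we have $i=h$, so this term also covers the $O(n_h)$ cost of setting up the tree. Now sum over $j$.
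\end{proof}

These lemmas give the second main result.

\begin{theorem}[Adaptive monotone scheme]\label{thm:upper}
Let Assumption~\ref{ass:model} hold, let $\eps\in(0,1)$, and put $\lambda=M+\log(K/\eps)$. There is a monotone scheme for $V$, with values in $[0,1]$, that is $\eps$-accurate on all Borel rewards $\R^d\to[0,1]$. For every such reward, its expected cost is at most
\[
\lambda\,(CK\lambda^5)^M\,\eps^{-2}.
\]
For fixed $M$, $K$ and $\kappa$, there is a monotone $\eps$-accurate scheme for the mean--CVaR value $\mathcal V$ with expected cost $O(\eps^{-3}\log^{5M+2}(2/\eps))$. Neither bound depends on $d$, on the interventions or on the increment laws.
\end{theorem}

\begin{proof}
We argue backwards in time. By Lemma~\ref{lem:error} and \eqref{eq:median}, each median in \eqref{eq:scheme} is within $\eta_0+3\delta=\eta$ of its target, except with probability $1/(4K)$. A union bound over the actions shows that $\widehat V_{m,\eta}(x)$ is an $\eta$-estimator of $V_m(x)$.

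Start at time $0$ with $\eta=\eps/2$. The tolerances requested at time $m$ then lie in $[2^{-m-1}\eps,1)$. In every call, the numbers $J$, $r$ and $\log(4\eta_j/\delta)$ are therefore at most $C\lambda$. Suppose that the estimators at time $m+1$ have expected cost at most $b\,\eta^{-2}$, where $b\ge1$. This holds at time $M$ with $b=1$. By Lemma~\ref{lem:cost}, the expected cost at time $m$ is at most
\[
CKr\sum_{j<J}\frac{\eta_j^2}{\delta^2}\,\lambda^3\,\frac b{\eta_j^2}\le CK\lambda^5\,b\,\eta^{-2}.
\]
Finally, take the median of $O(\lambda)$ independent copies of $\widehat V_{0,\eps/2}(x_0)$, so that an error above $\eps/2$ has probability at most $\eps/2$. This proves the first assertion. The second follows from Lemma~\ref{lem:outer}.
\end{proof}

\begin{remark}[Optimality]
The problem $V$ includes the integration of an arbitrary function with values in $[0,1]$. Every randomized algorithm for that task needs of order $\eps^{-2}$ evaluations in the worst case \cite{Novak}. The exponent $2$ thus cannot be improved, even by giving up monotonicity. Theorem~\ref{thm:upper} is consistent with Theorem~\ref{thm:lower}: the output of the scheme is a function of very many reward values, and which of them have to be read depends on the reward.
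\end{remark}

\section{Generality and extensions}\label{sec:ext}

We now allow time-dependent rewards $\Phi(m,x)\in[0,1]$. A node is a pair $(m,x)$, and monotonicity refers to the whole function $\Phi$.

\paragraph{Discounting.}
For $\beta\in(0,1)$, consider the bounded solution of
\begin{equation}\label{eq:disc}
V_m(x)=(1-\beta)\Phi(m,x)+\beta\max_{u\in\mathcal Z}\E\big[V_{m+1}(\psi_m(x,u)+(\Delta X)_m)\big],\qquad m\ge0.
\end{equation}

\begin{theorem}[Discounted problems]\label{thm:disc}
Fix $\beta\in(0,1)$ and consider schemes for $V_0(x_0)$ in \eqref{eq:disc}, under Assumption~\ref{ass:model}.
\begin{enumerate}
\item[(i)] For all small $\eps$ there is a two-action Gaussian-mixture model of dimension $O(\log^2(1/\eps))$ with the following property. Every fixed-node monotone scheme that is $\eps$-accurate on rewards $1$-Lipschitz in $x$ uses at least $\exp(c_\beta\log^2(1/\eps))$ nodes in expectation, where $c_\beta>0$. Conversely, $\exp(C_{\beta,K}\log^2(1/\eps))$ fixed nodes suffice in every model.
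\item[(ii)] In every model and for every $\eps\in(0,1)$, there is an adaptive monotone $\eps$-accurate scheme with expected cost at most $(2/\eps)^p$, where $p=\frac C{1-\beta}\log\frac{2K}{1-\beta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $M=\lfloor\log(1/\eps)/(2\log(256/\beta))\rfloor$ and $\eps'=\eps/((1-\beta)\beta^M)$. For small $\eps$, we have $M\ge2$ and $2^{8M}\eps'\le\sqrt\eps/(1-\beta)\le\eps^{1/4}$. Use the model of Theorem~\ref{thm:lower} for $(M,\eps')$, with rewards that vanish at all times other than $M$. The discounted value is $(1-\beta)\beta^M$ times the $M$-period value. Theorem~\ref{thm:lower} gives at least $(2^{8M}\eps')^{-2M}\ge\eps^{-M/2}$ nodes. For the converse, truncate \eqref{eq:disc} after $\lceil\log(2/\eps)/\log(1/\beta)\rceil$ periods and repeat the proof of Proposition~\ref{prop:nested}. This is the method of \cite{KMN}.

(ii) For $\eta\in[1/2,1)$, the constant $1/2$ is an $\eta$-estimator of unit cost. For $\eta<1/2$, set
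\[
\rho=\frac{1+\beta}2,\qquad\eta_0=\frac\eta\rho,\qquad\delta=\frac{(1-\beta)\eta}6 ,
\]
and return $(1-\beta)\Phi(m,x)$ plus $\beta$ times the right side of \eqref{eq:scheme}. Recursive calls have tolerance at least $\eta/\rho$, so the recursion has finite depth. Since $\beta(\eta_0+3\delta)\le\eta$, induction on this depth shows that the result is an $\eta$-estimator.

Suppose that the recursive calls cost at most $\eta_j^{-p_0}$, with $p_0\ge4$. We have $\eta_j/\delta\le12\cdot2^j/(1-\beta)$, and $s^2\log^3(4s)\le Cs^3$ for $s\ge1$. By Lemma~\ref{lem:cost}, the expected cost is at most
\[
CK^2(1-\beta)^{-3}\sum_{j\ge0}2^{(3-p_0)j}\rho^{p_0}\eta^{-p_0}\le CK^2(1-\beta)^{-3}e^{-p_0(1-\beta)/2}\,\eta^{-p_0}.
\]
This is at most $\eta^{-p_0}$ for some $p_0$ of the order stated in the theorem, which closes the induction. A final median at tolerance $\eps/2$ multiplies the cost by $O(\log(2/\eps))$, and this factor is absorbed by enlarging the constant in $p$.
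\end{proof}

In particular, no bound polynomial in $d$ and $1/\eps$ holds for fixed-node monotone schemes on this class. Adaptive monotone schemes have such a bound, as do the non-monotone schemes of \cite{BJKK}.

\paragraph{Optimal stopping of Brownian motion.}
The separation also occurs without jumps or interventions. Let $X$ be a standard Brownian motion in $\R^d$ started at $0$, and let $0=t_0<t_1<\cdots<t_M\le1$. Set $V_M=\Phi(M,\cdot)$ and
\[
\mathcal C_m(x)=\E\big[V_{m+1}(x+X_{t_{m+1}}-X_{t_m})\big],\qquad V_m=\max\{\Phi(m,\cdot),\mathcal C_m\}.
\]
The Bermudan price with exercise dates $t_1,\ldots,t_M$ is $\mathcal C_0(0)$.

\begin{theorem}[Bermudan options]\label{thm:berm}
Fix $M\ge2$. For all small $\eps$, in dimension $d=\lceil2\log_2(1/\eps)\rceil$, there are exercise dates, depending on $\eps$ and not equally spaced, with the following property. Every fixed-node monotone scheme for the Bermudan price that is $\eps$-accurate on payoffs in $[0,1]$ that are $1$-Lipschitz in $x$ uses, in expectation, at least
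\[
c_M\,\eps^{-2M}\big(\log(1/\eps)\big)^{-2M(3M+1)}
\]
nodes, where $c_M>0$. For every dimension and all exercise dates, there is an adaptive monotone $\eps$-accurate scheme with expected cost $O(\eps^{-2}\log^{5M+1}(1/\eps))$.
\end{theorem}

Appendix~\ref{app:berm} gives the proof.

\section{Conclusion}

For finite-action stochastic control with bounded rewards, the worst-case cost of monotonicity is determined by how the nodes are chosen. If they are fixed before the reward is evaluated, no choice of mesh, weights or learned kernel improves on the exponent $2M$ of nested Monte Carlo. If they are chosen adaptively, exact monotonicity is compatible with the Monte Carlo exponent $2$.

Some questions remain. For mean--CVaR with the threshold search included, we have bounded the adaptive exponent by $3$ for every $M$, but have not determined it. Our cost bounds hold in expectation, and we do not know the price of monotonicity under a hard budget. The constants and logarithmic factors are large, and we make no claim about practical performance.

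\appendix

\section{Proof of Lemma~\ref{lem:influence}}\label{app:influence}

Write $f$ as a constant plus a positive combination of the indicators of its nested upper level sets. All three terms of the inequality are additive under this decomposition. We may therefore assume that $f$ is nonconstant with values in $\{0,1\}$.

Then $\mu(t)=\E_tf$ increases from $0$ to $1$, and $\E_t[(f(z')-f(z))_+]=\mu(1-\mu)$. Differentiating the product measure gives the Margulis--Russo formula $\mu'=\sum_iD_i$. Since $D_i\ge0$, the set of $t$ with $\mu(t)\notin[\frac14,\frac34]$ contributes at most $\frac12$ to the left side.

For the other $t$, use $\operatorname{Cov}_t(f,z_i)=t(1-t)D_i(t)$. The Cauchy--Schwarz inequality and $\mu(1-\mu)\ge3/16$ give
\[
\sum_{i\in\mathcal G}D_i(t)\le\sqrt{\frac{|\mathcal G|\,\mu(1-\mu)}{t(1-t)}}\le\frac4{\sqrt3}\sqrt{|\mathcal G|}\;\frac{\mu(1-\mu)}{\sqrt{t(1-t)}} .
\]
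Integrate in $t$ and use $4\pi/\sqrt3<8$. \qed

\section{Proof of Lemma~\ref{lem:embed}}\label{app:embed}

\emph{The rewards.}
The entries of $a\in\T_M$ are indexed by paths $\ell=(i_1,u_1,\ldots,i_{M-1},u_{M-1},i_M)$, where $u_m=1$ selects the first subtree and $u_m=-1$ the second. Put
\[
p_\ell=(c_{i_M},\,u_{M-1}c_{i_{M-1}},\ldots,u_1c_{i_1}),\qquad\|x\|=\max_j|x^{(j)}|_2 .
\]
Any two of the $2B$ vectors $\pm c_i$ are at distance at least $\sqrt k$. Hence $\|p_\ell-p_{\ell'}\|\ge\sqrt k$ for $\ell\ne\ell'$. Define
\[
\Phi_a(x)=\max_\ell\ a_\ell\,\min\big\{1,(\sqrt k/2-\|x-p_\ell\|)_+\big\}.
\]
This function is $1$-Lipschitz for the Euclidean norm and nondecreasing in $a$. At each $x$, at most one of the factors multiplying the $a_\ell$ is nonzero. Since $k\ge16$, we have $\Phi_a(x)=a_\ell$ whenever $\|x-p_\ell\|\le\sqrt k/4$.

\emph{The state records the path.}
Fix a policy and let $I_1,\ldots,I_M$ be the mixture labels of the increments. By linearity,
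\[
X_m=(c_{I_m},\,u_{m-1}c_{I_{m-1}},\ldots,u_1c_{I_1},0,\ldots,0)+\Gamma_m,\qquad1\le m\le M,
\]
where $\Gamma_0=0$ and $\Gamma_{m+1}=\psi(\Gamma_m,u_m)+Z_m/(8\sqrt M)$. Follow one block of $\Gamma$ as it is shifted. At each step it is multiplied by a sign determined by the past, and a fresh centered isotropic Gaussian vector is added. The conditional law of its new norm depends only on its old norm. So its norm at time $m$ has the law of $\sqrt{m\chi_k^2/(64M)}$, whatever the policy.

The Chernoff bound gives $\Pp(\chi_k^2>4k)\le e^{-k(3-\log4)/2}\le e^{-k/2}$. Thus the event $\mathcal E=\{\|\Gamma_m\|\le\sqrt k/4\text{ for all }m\le M\}$ satisfies
\[
\Pp(\mathcal E^c)\le M^2e^{-k/2}\le M^2\eps^{16}\le\eps^2 .
\]
On $\mathcal E$ we have $\Phi_a(X_M)=a_\ell$, where $\ell=(I_1,u_1,\ldots,I_M)$ is the realized path.

\emph{The values.}
Each label is uniform and independent of the past. Backward induction therefore gives $\E_{\mathcal U}[a_\ell]\le v_M(a)$ for every policy. Conversely, consider the feedback policy that rounds the first $m$ blocks of $X_m$ to the nearest vectors $\pm c_i$, reads off the path so far, and chooses a subtree of larger value. On $\mathcal E$ it reads the path correctly at all times. Hence
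\[
v_M(a)-\eps^2\le\sup_{\mathcal U}\E_{\mathcal U}[a_\ell]\le v_M(a).
\]
Replacing $a_\ell$ by $\Phi_a(X_M)$ changes the expected reward of any policy by at most $\eps^2$. This proves the bound for $V$.

The same replacement changes the objective in \eqref{eq:cvar} by at most $\kappa\eps^2$. For the binary outcome $a_\ell$ with mean $p$, that objective, maximized over $w$, equals
\[
p+\gamma\max_{0\le w\le1}w\Big(1-\frac{1-p}\alpha\Big)=\varphi(p).
\]
Since $\varphi$ is increasing and $\kappa$-Lipschitz, the bound for $\mathcal V$ follows. \qed

\section{Proof of Lemma~\ref{lem:round}}\label{app:round}

(i) Condition on all uniform variables at depths greater than $i$. The rounding errors $R_p-x_p$ at depth $i$ are then independent and centered, with variance at most $s_i^2/4$. Telescoping over the depths gives
\[
R(y)=\frac1{n_h}\sum_\ell y_\ell+\sum_{i=0}^h\frac1{n_i}\sum_{p\text{ of depth }i}(R_p-x_p).
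\]
The errors are pairwise orthogonal. This gives the stated mean, and
\[
\Var R(y)\le\sum_{i=0}^h\frac{s_i^2}{4n_i}\le\frac{4^{-h}}4\sum_{i\ge0}4^{-\lfloor\log_2(i+1)\rfloor}=\frac{4^{-h}}2 .
\]

(ii) Let $D_p=\overline R_p-\underline R_p$. Rounding is unbiased. So for an internal vertex $p$, the conditional mean of $D_p$ given the uniform variables below $p$ is the average of $D_c$ over its children. In particular $\E D_p\le s_i$ for every vertex. An open vertex of depth $e$ has $D_p\ge s_e$.

Fix a leaf $p_h$, and let $p_e$ be its ancestor at depth $e$. Let $\mathcal O_e$ be the event that $p_h,\ldots,p_e$ are all open, and set $b_e=\E[D_{p_e}1_{\mathcal O_e}]$. Then $b_h\le s_i$ and $\Pp(\mathcal O_e)\le b_e/s_e$. The event $\mathcal O_e$ depends only on the subtree of $p_e$, so it is independent of the widths at the siblings of $p_e$. There are at most $15$ siblings. Consequently
\[
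b_{e-1}=\E\big[D_{p_{e-1}}1_{\mathcal O_e}\big]\le\frac{n_{e-1}}{n_e}\big(b_e+15s_i\,\Pp(\mathcal O_e)\big)\le\frac{n_{e-1}}{n_e}\Big(1+\frac{15s_i}{s_e}\Big)b_e .
\]
Iterate from $e=h$ to $e=i+1$, and use $\sum_{e>i}s_i/s_e\le1$. This gives $b_i\le\exp(15)\,s_in_i/n_h$. Therefore
\[
\Pp(p_h\text{ is live})\le\Pp(\mathcal O_i)\le\exp(15)\,n_i/n_h .
\]
An open internal vertex has an open child, so every live vertex has a live leaf below it. At each depth greater than $i$, the expected number of live vertices is thus at most $\exp(15)\,n_i$. The depths up to $i$ contain at most $2n_i$ vertices in total. \qed

\section{Proof of Theorem~\ref{thm:berm}}\label{app:berm}

For the upper bound, take $K=1$ and, for $1\le m<M$, replace \eqref{eq:scheme} by its maximum with $\Phi(m,x)$. This operation is monotone and does not increase errors, so the proof of Theorem~\ref{thm:upper} applies unchanged. We turn to the lower bound, with $\eps$ small enough that $d\ge32$.

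\emph{Dates and labels.}
Put $l_m=d^{-3m}$ and $t_m-t_{m-1}=d\,l_m^2$, so that $t_M\le1$. The grids $l_m\mathbb Z^d$ divide $\R^d$ into nested families of cubes. Let $i_m(x)\in\{0,1\}^d$ be the vector of parities of $\lfloor x_j/l_m\rfloor$. We regard it as one of $B=2^d\ge\eps^{-2}$ labels. The path $\bi_m(x)=(i_1(x),\ldots,i_m(x))$ is constant on each cube of level $m$. Define
\[
\chi_m(x)=\min\Big\{1,\Big(2-\frac{8d}{l_m}\min_j\operatorname{dist}(x_j,l_m\mathbb Z)\Big)_+\Big\}.
\]
Suppose that $x$ is uniform modulo $2l_m\mathbb Z^d$. Then $i_m(x)$ is uniform and independent of $\chi_m(x)$. The law of $\chi=\chi_m(x)$ does not depend on $m$, and $\Pp(\chi=0)=(1-\frac1{2d})^d\ge\frac12$. So $\sigma(s)=\E\max\{s,\chi\}$ has slopes in $[\frac12,1]$. We use this $\sigma$ in Section~\ref{sec:trees}.

\emph{The payoffs.}
Let $a\in\T_M$ and $a^\emptyset=a$. For a path $\bi=(\bi',i)$ of length $m<M$, let $(a^{\bi},b^{\bi})$ be the $i$th pair of $a^{\bi'}$, and put $r_{\bi}=v_{M-m}(b^{\bi})$. For $m=M$, let $r_{\bi}$ be the $i$th entry of $a^{\bi'}$. Set
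\[
\Phi_a(m,x)=\max\{r_{\bi_m(x)},\chi_m(x)\}.
\]
This payoff is nondecreasing in $a$. Each of its values depends on no principal entry if $m<M$, and on at most one if $m=M$. It equals $1$ near the faces of the level-$m$ cubes. Hence it is Lipschitz in $x$ with constant $\Lambda=8d^{3M+1}$.

\emph{The price.}
Let $\zeta=3de^{-4d}$. We claim that, for $0\le m<M$,
\begin{equation}\label{eq:claim}
\big|\mathcal C_m(x)-v_{M-m}(a^{\bi_m(x)})\big|\le(M-m)\zeta\qquad\text{if }m=0\text{ or }\chi_m(x)<1 .
\end{equation}
We use backward induction. Write $\bi=\bi_m(x)$ and $y=x+X_{t_{m+1}}-X_{t_m}$, and put $\mathbf j=(\bi,i_{m+1}(y))$.

If $m\ge1$, then $x$ is at distance more than $l_m/(8d)$ from the faces of its cube. So $y$ lies in the same cube, except with probability at most $2de^{-d^3/128}\le2de^{-4d}$. When it does, and always when $m=0$, the value $V_{m+1}(y)$ is within $(M-m-1)\zeta$ of
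\[
F(y)=\max\big\{\chi_{m+1}(y),\ r_{\mathbf j},\ v_{M-m-1}(a^{\mathbf j})\big\},
\]
where the last term is omitted if $m+1=M$. Indeed, the two numbers are equal if $m+1=M$ or $\chi_{m+1}(y)=1$, and otherwise the induction hypothesis applies to $y$.

The function $F$ has values in $[0,1]$ and is $2l_{m+1}$-periodic in each coordinate. Its mean under the uniform law is $v_{M-m}(a^{\bi})$, by the choice of $\sigma$. Modulo $2l_{m+1}$, the $n$th Fourier coefficient of the law of a coordinate of $y$ has modulus $e^{-\pi^2n^2d/2}$. That law is therefore within total variation distance $\sum_{n\ge1}e^{-\pi^2n^2d/2}\le e^{-4d}$ of uniform. Summing over the $d$ independent coordinates and adding the errors proves \eqref{eq:claim}.

\emph{Conclusion.}
The payoffs $\Phi_a/\Lambda$ are $1$-Lipschitz, and the price is positively homogeneous. Set $f_\omega(a)=\Lambda\,\mathcal S_\omega(\Phi_a/\Lambda)$. This function is nondecreasing, and for small $\eps$,
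\[
\E|f_\omega(a)-v_M(a)|\le\Lambda\eps+M\zeta\le2\Lambda\eps,\qquad\Lambda\eps\le2^{-8M}.
\]
Lemma~\ref{lem:tree}, with $\Lambda\eps$ in place of $\eps$, shows that the expected number of nodes is at least $(2^{8M}\Lambda\eps)^{-2M}$. Since $d=O(\log(1/\eps))$, this is the stated bound. \qed

\small
\begin{thebibliography}{99}

\bibitem{BS} {\sc G.~Barles and P.~E. Souganidis}, {\em Convergence of approximation schemes for fully nonlinear second order equations}, Asymptotic Analysis, 4 (1991), pp.~271--283.

\bibitem{BJKK} {\sc C.~Beck, A.~Jentzen, K.~Kleinberg, and T.~Kruse}, {\em Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems}, arXiv:2303.03390, 2023.

\bibitem{Bray} {\sc R.~L. Bray}, {\em A comment on ``Using randomization to break the curse of dimensionality''}, Econometrica, 90 (2022), pp.~1915--1929.

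\bibitem{BDM} {\sc M.~Broadie, Y.~Du, and C.~C. Moallemi}, {\em Efficient risk estimation via nested sequential simulation}, Management Science, 57 (2011), pp.~1172--1194.

\bibitem{BG97} {\sc M.~Broadie and P.~Glasserman}, {\em Pricing American-style securities using simulation}, Journal of Economic Dynamics and Control, 21 (1997), pp.~1323--1352.

\bibitem{BG04} {\sc M.~Broadie and P.~Glasserman}, {\em A stochastic mesh method for pricing high-dimensional American options}, Journal of Computational Finance, 7 (2004), pp.~35--72.

\bibitem{CT} {\sc C.-S. Chow and J.~N. Tsitsiklis}, {\em The complexity of dynamic programming}, Journal of Complexity, 5 (1989), pp.~466--488.

\bibitem{Croci} {\sc M.~Croci, M.~Fasi, N.~J. Higham, T.~Mary, and M.~Mikaitis}, {\em Stochastic rounding: implementation, error analysis and applications}, Royal Society Open Science, 9 (2022), 211631.

\bibitem{DZ} {\sc D.-M. Dang and H.~Zhou}, {\em Monotone 2D integration scheme for mean--CVaR optimization via Fourier-trained transition kernels}, arXiv:2603.26291, 2026.

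\bibitem{Devroye} {\sc L.~Devroye}, {\em Non-Uniform Random Variate Generation}, Springer, 1986.

\bibitem{DD} {\sc R.~Du and D.-M. Dang}, {\em Fourier neural network approximation of transition densities in finance}, SIAM Journal on Scientific Computing, 47 (2025), pp.~C529--C557.

\bibitem{FL} {\sc P.~A. Forsyth and G.~Labahn}, {\em $\epsilon$-monotone Fourier methods for optimal stochastic control in finance}, Journal of Computational Finance, 22 (2019), pp.~25--71.

\bibitem{FO} {\sc B.~D. Froese and A.~M. Oberman}, {\em Convergent filtered schemes for the Monge--Amp\`ere partial differential equation}, SIAM Journal on Numerical Analysis, 51 (2013), pp.~423--444.

\bibitem{GPS} {\sc C.~Garban, G.~Pete, and O.~Schramm}, {\em The scaling limits of near-critical and dynamical percolation}, Journal of the European Mathematical Society, 20 (2018), pp.~1195--1268.

\bibitem{Giles} {\sc M.~B. Giles}, {\em Multilevel Monte Carlo path simulation}, Operations Research, 56 (2008), pp.~607--617.

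\bibitem{GH} {\sc M.~B. Giles and A.-L. Haji-Ali}, {\em Multilevel nested simulation for efficient risk estimation}, SIAM/ASA Journal on Uncertainty Quantification, 7 (2019), pp.~497--525.

\bibitem{Heinrich} {\sc S.~Heinrich}, {\em Multilevel Monte Carlo methods}, in Large-Scale Scientific Computing, Lecture Notes in Computer Science 2179, Springer, 2001, pp.~58--67.

\bibitem{KLL} {\sc Z.~Karnin, K.~Lang, and E.~Liberty}, {\em Optimal quantile approximation in streams}, in 57th IEEE Symposium on Foundations of Computer Science, 2016, pp.~71--78.

\bibitem{KMN} {\sc M.~Kearns, Y.~Mansour, and A.~Y. Ng}, {\em A sparse sampling algorithm for near-optimal planning in large Markov decision processes}, Machine Learning, 49 (2002), pp.~193--208.

\bibitem{Novak} {\sc E.~Novak}, {\em Deterministic and Stochastic Error Bounds in Numerical Analysis}, Lecture Notes in Mathematics 1349, Springer, 1988.

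\bibitem{OD} {\sc R.~O'Donnell}, {\em Analysis of Boolean Functions}, Cambridge University Press, 2014.

\bibitem{Reaiche} {\sc M.~M. C.~R. Reaiche}, {\em A note on sample complexity of multistage stochastic programs}, Operations Research Letters, 44 (2016), pp.~430--435.

\bibitem{RU} {\sc R.~T. Rockafellar and S.~Uryasev}, {\em Optimization of conditional value-at-risk}, Journal of Risk, 2 (2000), pp.~21--41.

\bibitem{Rust} {\sc J.~Rust}, {\em Using randomization to break the curse of dimensionality}, Econometrica, 65 (1997), pp.~487--516.

\bibitem{SHK} {\sc B.~\c{S}en, Y.~Hu, and D.~Kuhn}, {\em Multistage conditional compositional optimization}, arXiv:2604.14075, 2026.

\bibitem{Shapiro} {\sc A.~Shapiro}, {\em On complexity of multistage stochastic programs}, Operations Research Letters, 34 (2006), pp.~1--8.

\bibitem{SWB} {\sc Y.~Sun, G.~Wang, and J.~Blanchet}, {\em Optimal quantum speedups for repeatedly nested expectation estimation}, arXiv:2602.08120, 2026.

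\bibitem{SW} {\sc Y.~Syed and G.~Wang}, {\em Optimal randomized multilevel Monte Carlo for repeatedly nested expectations}, in Proceedings of the 40th International Conference on Machine Learning, PMLR 202, 2023.

\bibitem{ZD} {\sc H.~Zhang and D.-M. Dang}, {\em A monotone numerical integration method for mean-variance portfolio optimization under jump-diffusion models}, Mathematics and Computers in Simulation, 219 (2024), pp.~112--140.

\end{thebibliography}
\end{document}
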